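\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Regret Bound of Efficient Kernel UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{zenati} on
EK-UCB, a kernel contextual bandit algorithm with an incremental Nystr\"om
dictionary. The proof covers the regret bound for all values of the two
regularization parameters, the size $m$ of the dictionary, and the $O(CTm^2)$
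running time. The original analysis imports a spectral approximation theorem for
online leverage score sampling. We show that no such theorem is needed. A point
at squared distance $\rho$ from the span of the dictionary is discarded with
probability exponentially small in $\rho$, and this fact alone controls the cost
of the approximation. Each probabilistic step is a one-round supermartingale
check, so the dependence of the actions on the dictionary requires no extra work.
\end{abstract}

\section{Introduction}

In a kernel contextual bandit, the mean reward is an unknown function of the
context and the action that belongs to a reproducing kernel Hilbert space. Upper
confidence bound (UCB) methods have regret guarantees in this model, but $T$
rounds cost $O(CT^3)$ operations when the UCB index is evaluated $C$ times per
round. The EK-UCB algorithm of \citet{zenati} projects the data on a growing
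dictionary of $m$ points, selected by kernel online row sampling
\citep[KORS,][]{kors}. Their main result, Theorem~4.1, states that this lowers
the cost to $O(CTm^2)$, and that the regret bound of exact kernel UCB is
preserved with $m$ of the order of the effective dimension.

Their proof has two layers beyond the standard UCB argument. The first is the
imported KORS theorem: the reweighted dictionary approximates the regularized
covariance operator from both sides. The second is a potential argument for
projections that change over time.

We replace both layers. Let $\rho_t$ be the squared distance from the $t$-th
feature vector to the span of the current dictionary. The definition of KORS
gives, for an explicit $\eta>0$,
\[
  \mathbb{P}(\text{point $t$ is discarded}\mid\text{past})\le e^{-\eta\rho_t}.
\]
Discarding the point increases an exponential potential of the residuals, and
this probability is small enough to pay for the increase. That bounds both the
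projection error and the sum of the discarded residuals. The rounds whose point
is kept need no approximation argument, because kept points are represented
exactly. The size of the dictionary is read off a determinant.

The only outside results we use, apart from elementary linear algebra and
probability, are the inequalities of Ville and Golden--Thompson, stated in
Section~\ref{sec:warm}. Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{p{2.7cm}p{6.4cm}p{5.4cm}}
\toprule
Quantity & \citet{zenati} & This paper\\
\midrule
Projection error & Imported two-sided spectral approximation &
  One trace supermartingale\\
Dictionary size & Imported from the same theorem &
  One ratio of determinants\\
Sum of the widths & Auxiliary covariance and kernel matrices, comparisons with
  the true ones, and a decomposition into epochs &
  The usual potential lemma and one scalar supermartingale\\
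\bottomrule
\end{tabular}
\caption{How each proof controls the quantities specific to EK-UCB.}
\label{tab}
\end{table}

\section{Related Work}

The outline of our argument (optimism, a self-normalized bound obtained by
Gaussian mixing, and the elliptical potential) is that of \citet{oful}. The
decomposition of the projected estimation error follows \citet{bkb} and
\citet{zenati}. Splitting an approximate variance into a projected part and a
residual is standard for sparse Gaussian processes
\citep[see, e.g.,][]{vakili}.

KORS is the kernel version of the online row sampling of \citet{cmp}, whose
analysis applies the matrix Freedman inequality after normalizing by the final
covariance matrix. In a bandit problem that matrix depends on the sampler's own
coin flips. \citet{book} explain why the argument does not extend directly to
such adaptive streams, and prove that its conclusion still holds. They use a new
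Freedman inequality with a changing normalization, derived from Lieb's theorem,
followed by a stopping argument, variance estimates, and a scalar Freedman
inequality for the sample size. We know of no second published proof of the
EK-UCB theorem. The shortest route we can assemble from the literature adapts
their result to kernels and then compares exact and approximate variances as in
\citet{bkb}. Our proof needs none of these steps.

Several of our devices have precedents. Charging discarded residuals to kept
points is the idea behind the online algorithms of \citet{meyerson} and
\citet{bhaskara}. Counting samples through the growth of a determinant appears
in \citet{cmp}, who bound that determinant by spectral approximation. Trace
exponentials were combined with the Golden--Thompson inequality by \citet{aw}.
\citet{book} show that a contraction cannot increase a trace exponential by
much; we use that removing a direction decreases it by a definite amount. For
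offline residual sampling, operator norm bounds are proved by \citet{epperly}
and, through a trace inequality for a convex function of the residual, in the
preprint \emph{Kernel Interpolation with Continuous Randomly Pivoted Cholesky}
(arXiv:2612.40473). We have not seen the supermartingales that prove
Proposition~\ref{prop:dict}(a) and (c) elsewhere.

\section{Warm-up: Standard Tools for Kernel UCB}
\label{sec:warm}

\paragraph{Notations.}
For a positive semi-definite operator $A$, let $\|g\|_A^2=\langle g,Ag\rangle$.
If $A$ has finite rank, let $L_\lambda(A)=\log\det(I+A/\lambda)$. This quantity
is nondecreasing in $A$, and the matrix determinant lemma reads
\begin{equation}\label{eq:det}
  L_\lambda(A+g\otimes g)-L_\lambda(A)=\log\big(1+\|g\|^2_{(A+\lambda I)^{-1}}\big).
\end{equation}

\subsection{Setup}

In round $t=1,\dots,T$ the learner sees a context $x_t$, which may depend on the
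past. It plays $a_t$ and receives
$r_t=\langle\theta^*,\varphi_t\rangle+\varepsilon_t$, where $\varphi_t=\phi(s_t)$
and $s_t=(x_t,a_t)$. Here $\phi$ is the feature map of a kernel $k$, with values
in a Hilbert space $\cH$, and $\|\phi(s)\|\le\kappa$ and
$|\langle\theta^*,\phi(s)\rangle|\le1$ for all $s$. Let $\E_t$ denote expectation
given everything up to and including the choice of $a_t$. The noise satisfies
$\E_t e^{u\varepsilon_t}\le e^{u^2/2}$ for all $u\in\R$. Maxima over actions are
assumed to be attained. The regret is
\[
  R_T=\E\sum_{t=1}^T\Delta_t,\qquad
  \Delta_t=\max_a\langle\theta^*,\phi(x_t,a)-\varphi_t\rangle\in[0,2].
\]
Since $R_1\le2$, we take $T\ge2$. For $\lambda>0$, put
\begin{gather*}
  F_t=\sum_{i\le t}\varphi_i\otimes\varphi_i,\qquad V_t=F_t+\lambda I,\qquad
  M_t=\sum_{i\le t}\varepsilon_i\varphi_i,\\
  \deff(\lambda,t)=\Tr\big(F_t(F_t+\lambda I)^{-1}\big),\qquad
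  D_t(\lambda)=\log(e+et\kappa^2/\lambda)\,\deff(\lambda,t).
\end{gather*}
The last two quantities are nondecreasing in $t$. The operator $F_T$ has the same
nonzero eigenvalues as the kernel matrix, so $\deff:=\deff(\lambda,T)$ is the
usual effective dimension. As in \citet{zenati}, the sign $\lesssim$ ignores
logarithmic factors and additive logarithmic terms; under it, $\deff$ is read as
$\max\{1,\deff\}$.

\subsection{Potential and noise bounds}

We use two classical inequalities.
\begin{itemize}[nosep]
\item \citet{ville}: a nonnegative supermartingale with constant initial value
  $X_0>0$ satisfies $\sup_tX_t\le X_0/\delta$ with probability at least
  $1-\delta$.
\item \citet{golden} and \citet{thompson}: $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for real
  symmetric matrices $A$ and $B$.
\end{itemize}
The next lemma collects what any analysis of kernel UCB uses \citep{oful,kors}.
Its proof is recalled in Appendix~\ref{app:warm}.

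\begin{lemma}\label{lem:std}
Let $\lambda>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $L_\lambda(F_t)\le D_t(\lambda)$ for all $t$.
\item For $J\subseteq\{1,\dots,T\}$, let
  $V^J_t=\lambda I+\sum_{i\in J,\,i\le t}\varphi_i\otimes\varphi_i$. Then
  \[
    \sum_{t\in J}\min\big\{1,\|\varphi_t\|^2_{(V^J_{t-1})^{-1}}\big\}\le2D_T(\lambda).
  \]
\item With probability at least $1-\delta$, we have
  $\|M_t\|^2_{V_t^{-1}}\le2\log(1/\delta)+D_t(\lambda)$ for all $t\le T$.
\end{enumerate}
\end{lemma}

\section{A Short Analysis of Efficient Kernel UCB}
\label{sec:main}

This section describes the algorithm one component at a time and ends with the
theorem. The proofs are in Appendix~\ref{app:main}.

\subsection{Confidence bounds under a projection}

Let $\cZ_t$ be the dictionary after round $t$, with $\cZ_0=\emptyset$, and let
$m=|\cZ_T|$. Let $P_t$ be the orthogonal projection on the span of its features,
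and set
\[
  Q_t=I-P_t,\qquad \mu_t=\|Q_tF_tQ_t\|,\qquad
  \tilde V_t=P_tF_tP_t+\lambda I,\qquad
  \tilde\theta_t=\tilde V_t^{-1}P_t\sum_{i\le t}r_i\varphi_i .
\]
We count the initialization of EK-UCB as round $1$; its action is arbitrary. For
$t\ge2$ the algorithm plays an action maximizing the index
\begin{equation}\label{eq:index}
  \langle\tilde\theta_{t-1},\phi(x_t,a)\rangle
  +\tilde\beta_t\,\|\phi(x_t,a)\|_{\tilde V_{t-1}^{-1}},
\end{equation}
with the radius
\begin{equation}\label{eq:radius}
  \tilde\beta_{t+1}=(\sqrt\lambda+\sqrt{\mu_t})\|\theta^*\|
  +\sqrt{4\log(1/\delta)+2D_t(\lambda)}.
\end{equation}
The following lemma is deterministic and holds for any projection.

\begin{lemma}\label{lem:proj}
For all $t$ and all $g\in\cH$,
\begin{align}
  \|g\|^2_{\tilde V_t^{-1}}&\le\|g\|^2_{V_t^{-1}}+\|Q_tg\|^2/\lambda,
  \label{eq:width}\\
  \|\tilde\theta_t-\theta^*\|_{\tilde V_t}
  &\le\|M_t\|_{V_t^{-1}}+(\sqrt\lambda+\sqrt{\mu_t})\|\theta^*\|.
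  \label{eq:conf}
\end{align}
\end{lemma}

\subsection{Residuals of the incremental dictionary}

KORS has parameters $\mu>0$ and $c>1$. In round $t$ it draws $z_t\in\{0,1\}$ with
$\E_tz_t=p_t$. If $z_t=1$, the point $s_t$ is \emph{kept}: it joins the
dictionary with weight $w_t=1/p_t$. Otherwise it is \emph{discarded} and $w_t=0$.
The first point is always kept ($p_1=1$), and for $t\ge2$
\begin{equation}\label{eq:kors}
  p_t=\min\Big\{1,\frac{c\,\ell_t}{1+\ell_t}\Big\},\qquad
  \ell_t=\|\varphi_t\|^2_{(\hat F_{t-1}+\mu I)^{-1}},\qquad
  \hat F_t=\sum_{i\le t}w_i\,\varphi_i\otimes\varphi_i .
\end{equation}
This is the rule of \citet{zenati} with $c=(1+\epsilon)\gamma$, where $\epsilon$
is their accuracy and $\gamma$ their budget. Indeed, their score is the kernel
form of
$(1+\epsilon)\|\varphi_t\|^2_{(\hat F_{t-1}+\varphi_t\otimes\varphi_t+\mu I)^{-1}}$,
which equals $(1+\epsilon)\ell_t/(1+\ell_t)$ by the Sherman--Morrison formula.
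Their values $\epsilon=1/2$ and $\gamma=12\log(T/\delta)$ give
$c=18\log(T/\delta)$.

Let $\rho_t=\|Q_{t-1}\varphi_t\|^2$ and $\eta=(c-1)/\mu$. The operator
$\hat F_{t-1}$ vanishes on the range of $Q_{t-1}$, so $\ell_t\ge\rho_t/\mu$.
Since $1-\frac{c\ell}{1+\ell}=\frac{1-(c-1)\ell}{1+\ell}\le e^{-(c-1)\ell}$ for
$\ell\ge0$, every round satisfies
\begin{equation}\label{eq:key}
  \boxed{\,1-p_t\le e^{-\eta\rho_t}.\,}
\end{equation}
Parts (a) and (b) below use nothing else about the sampling probabilities, apart
from $p_1=1$.

\begin{proposition}\label{prop:dict}
Let $\delta\in(0,1)$ and $c\ge3+2\log(T/\delta)$. Each of the following holds
with probability at least $1-\delta$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\mu_t\le\mu$ for all $t\le T$;
\item $\sum_{t\le T}(1-z_t)\rho_t\le\mu m$;
\item $m\le1+(c+1)\big(2D_T(\mu)+\log(1/\delta)\big)$.
\end{enumerate}
\end{proposition}

\subsection{Complexity}

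We use the cost model of \citet{zenati}. A kernel evaluation has unit cost, the
radii are inputs of the algorithm, and maximizing \eqref{eq:index} takes $C\ge1$
evaluations of the index.

\begin{proposition}\label{prop:cost}
EK-UCB, including the sampler, can be run in $O(CTm^2)$ time and $O(Tm)$ space.
\end{proposition}

\subsection{Regret analysis}

\begin{theorem}[Theorem 4.1 of \citealp{zenati}]\label{thm}
Let $\lambda,\mu>0$, $0<\delta\le1/T$ and $c\ge3+2\log(T/\delta)$. Put
\[
  \beta=(\sqrt\lambda+\sqrt\mu)\|\theta^*\|+\sqrt{4\log(1/\delta)+2D_T(\lambda)}.
\]
With probability at least $1-4\delta$, the size $m$ obeys
Proposition~\ref{prop:dict}(c) and
\begin{equation}\label{eq:main}
  \sum_{t=1}^T\Delta_t\le2+2\beta\sqrt{T\Big(4D_T(\lambda)+\frac{\mu m}{\lambda}\Big)}.
\end{equation}
In particular, for $\delta=1/T^2$ and $c=18\log(T/\delta)$,
\[
  R_T\lesssim\sqrt T\;\E\bigg[\Big(\sqrt{\frac{\mu m}{\lambda}}+\sqrt{\deff}\Big)
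  \Big(\|\theta^*\|(\sqrt\lambda+\sqrt\mu)+\sqrt{\deff}\Big)\bigg].
\]
If moreover $\mu=\lambda$, then $m\lesssim\deff$ on the event above, and
\[
  R_T\lesssim\sqrt T\;\E\big[\|\theta^*\|\sqrt{\lambda\deff}+\deff\big].
\]
The algorithm uses $O(Tm)$ space and $O(CTm^2)$ time.
\end{theorem}

The original statement leaves the random quantities $m$ and $\deff$ on the
right-hand side. Theorem~\ref{thm} gives both readings: with high probability for
their realized values, and in expectation.

The original radius is written with $\deff(\lambda,T)$, which is not yet known in
round $t$, so \eqref{eq:radius} uses $\deff(\lambda,t)$. The proof needs only
that the radii are determined by the past and, on the event of the theorem, lie
between \eqref{eq:radius} and $\beta$. One may therefore use $\mu$ in place of
$\mu_t$. One may also use a priori bounds on $\|\theta^*\|$ and
$\deff(\lambda,T)$, making the same substitution in $\beta$.

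\section{Discussion}

The regret of EK-UCB depends on the dictionary through its span, and the proof
works with the span directly. The importance weights matter only when counting
the points. As a result, \eqref{eq:main} holds for every incremental sampler that
keeps the first point and satisfies \eqref{eq:key}. We do not recover the
two-sided spectral approximation of \citet{kors} and \citet{book}, which is a
stronger property than the theorem requires, and the regret rate is unchanged.

\appendix
\section*{Appendix}

Appendix~\ref{app:warm} recalls the standard tools, Appendix~\ref{app:main}
contains the new proof, and Appendix~\ref{app:comp} comments on two steps of the
original one.

In the proofs of Lemma~\ref{lem:std} and Proposition~\ref{prop:dict} we may assume
that $\varphi_t\in\R^T$. To see this, apply Gram--Schmidt to
$\varphi_1,\varphi_2,\dots$ in order of arrival and replace each vector by its
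coordinates, padded with zeros. Inner products are preserved, and the coordinates
of $\varphi_t$ are known as soon as $\varphi_t$ is.

\section{Proofs of Section~\ref{sec:warm}: Standard Tools}
\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
(a) The inequality $\log(1+u)\le u$ rearranges to
$\log(1+u)\le\frac{u}{1+u}\log(e+eu)$. Sum it over the eigenvalues
$u\le t\kappa^2/\lambda$ of $F_t/\lambda$.

(b) By $\min\{1,u\}\le2\log(1+u)$ and \eqref{eq:det}, the sum is at most
$2L_\lambda(\sum_{t\in J}\varphi_t\otimes\varphi_t)\le2L_\lambda(F_T)$. Apply (a).

(c) For fixed $g\in\R^T$, the process
$\exp(\langle g,M_t\rangle-\frac12\|g\|^2_{F_t})$ is a supermartingale starting at
$1$, by the noise assumption. So is its average over
$g\sim\mathcal N(0,I/\lambda)$, which by completing the square equals
$\exp(\frac12\|M_t\|^2_{V_t^{-1}}-\frac12L_\lambda(F_t))$. Apply Ville's
inequality and (a).
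\end{proof}

\section{Proofs of Section~\ref{sec:main}: Efficient Kernel UCB}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:proj}}

Drop the index $t$. The operator $\tilde V$ commutes with $P$, equals $\lambda I$
on the range of $Q$, and has the same quadratic form as $V$ on the range of $P$.
The vector $h=\tilde V^{-1}Pg$ lies in the range of $P$, so
\[
  \|h\|_{\tilde V}^2=\langle h,g\rangle\le\|h\|_V\|g\|_{V^{-1}}
  =\|h\|_{\tilde V}\|g\|_{V^{-1}}.
\]
Since $\|h\|_{\tilde V}=\|Pg\|_{\tilde V^{-1}}$, this says that
\begin{equation}\label{eq:contract}
  \|Pg\|_{\tilde V^{-1}}\le\|g\|_{V^{-1}}.
\end{equation}
Now \eqref{eq:width} follows from
$\|g\|^2_{\tilde V^{-1}}=\|Pg\|^2_{\tilde V^{-1}}+\|Qg\|^2/\lambda$.

Next, $\tilde V(\tilde\theta-\theta^*)=P(M+FQ\theta^*)-\lambda\theta^*$. Taking
$\tilde V^{-1}$-norms and using \eqref{eq:contract},
\[
  \|\tilde\theta-\theta^*\|_{\tilde V}
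  \le\|M\|_{V^{-1}}+\|FQ\theta^*\|_{V^{-1}}+\sqrt\lambda\,\|\theta^*\|.
\]
As $FV^{-1}F\preceq F$, the middle term is at most
$\|Q\theta^*\|_F\le\sqrt{\mu_t}\,\|\theta^*\|$. \qed

\subsection{Proof of Proposition~\ref{prop:dict}}

\emph{Part (a): projection error.}
Let $A_t=Q_tF_tQ_t$ and
\[
  W_t=\Tr\big(Q_te^{\eta A_t}\big)=\Tr e^{\eta A_t}-\operatorname{rank}P_t .
\]
Then $W_t\ge0$ and $W_0=T$. We show that $W_t$ is a supermartingale. If
$\rho_t=0$, round $t$ changes neither $Q$ nor $A$. Otherwise write
$Q_{t-1}\varphi_t=\sqrt{\rho_t}\,v$ with $\|v\|=1$, and let
$\alpha=\langle v,e^{\eta A_{t-1}}v\rangle$.

If the point is discarded, then $Q_t=Q_{t-1}$ and
$A_t=A_{t-1}+\rho_t\,v\otimes v$. Since
$e^{\eta\rho_tv\otimes v}=I+(e^{\eta\rho_t}-1)\,v\otimes v$, the Golden--Thompson
inequality gives
\[
  W_t\le W_{t-1}+(e^{\eta\rho_t}-1)\alpha .
\]
If it is kept, then $Q_t=Q_{t-1}-v\otimes v$ and $Q_t\varphi_t=0$, so
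$A_t=Q_tA_{t-1}Q_t$. Take an orthonormal basis $(b_j)$ of the range of $Q_t$
consisting of eigenvectors of $A_t$. By Jensen's inequality in an eigenbasis of
$A_{t-1}$,
\[
  W_t=\sum_je^{\eta\langle b_j,A_{t-1}b_j\rangle}
  \le\sum_j\langle b_j,e^{\eta A_{t-1}}b_j\rangle=W_{t-1}-\alpha .
\]
Averaging the two cases and using \eqref{eq:key},
\[
  \E_tW_t-W_{t-1}\le\alpha\big((1-p_t)e^{\eta\rho_t}-1\big)\le0 .
\]
If $\mu_t>0$, a top eigenvector of $A_t$ lies in the range of $Q_t$, so
$e^{\eta\mu_t}\le W_t$. By Ville's inequality, with probability at least
$1-\delta$ we have $\mu_t\le\log(T/\delta)/\eta\le\mu$ for all $t$.

\medskip\noindent
\emph{Part (b): discarded residuals.}
Let $\xi_t=\frac\eta2(1-z_t)\rho_t-z_t$. By \eqref{eq:key},
\[
  \E_te^{\xi_t}=(1-p_t)e^{\eta\rho_t/2}+p_t/e\le\sqrt{1-p_t}+p_t/2\le1 .
\]
Thus $\exp(\sum_{i\le t}\xi_i)$ is a supermartingale starting at $1$. With
probability at least $1-\delta$,
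\[
  \sum_{t\le T}(1-z_t)\rho_t\le\frac2\eta\big(m+\log(1/\delta)\big)\le\mu m,
\]
where the last step uses $m\ge1$ and $\eta\mu\ge2+2\log(1/\delta)$.

\medskip\noindent
\emph{Part (c): dictionary size.}
For $t\ge2$ we have $p_t\le c\ell_t$. By \eqref{eq:det}, keeping point $t$
therefore increases $L_\mu(\hat F)$ by
$\log(1+\ell_t/p_t)\ge\log(1+1/c)\ge1/(c+1)$. Hence
\[
  \frac{m-1}{c+1}\le L_\mu(\hat F_T)\le L_\mu(F_T+\hat F_T).
\]
Let $X_t=\exp\big(L_\mu(F_t+\hat F_t)-2L_\mu(F_t)\big)$ and
$y_t=\|\varphi_t\|^2_{(F_{t-1}+\mu I)^{-1}}$. Using \eqref{eq:det},
$\hat F_{t-1}\succeq0$ and $\E_tw_t\le1$,
\[
  \E_t\frac{X_t}{X_{t-1}}\le\E_t\frac{1+(1+w_t)y_t}{(1+y_t)^2}
  \le\frac{1+2y_t}{(1+y_t)^2}\le1 .
\]
Since $X_0=1$, with probability at least $1-\delta$ we have
$L_\mu(F_T+\hat F_T)\le2L_\mu(F_T)+\log(1/\delta)$. Apply
Lemma~\ref{lem:std}(a) with $\mu$ in place of $\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

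Maintain the Gram--Schmidt basis of the span of the dictionary as a triangular
array of coefficients. The coordinate vector $\psi(s)$ of $P\phi(s)$ then costs
$O(m^2)$, and $\|Q\phi(s)\|^2=k(s,s)-\|\psi(s)\|^2$. Store the past data, the
vectors $\psi_i=\psi(s_i)$, the sum $\sum_ir_i\psi_i$, and the inverses of
\[
  \lambda I+\sum_i\psi_i\psi_i^\top
  \qquad\text{and}\qquad
  \mu I+\sum_iw_i\psi_i\psi_i^\top .
\]
This takes $O(Tm)$ space. The two matrices represent $\tilde V$ and
$\hat F+\mu I$ on the range of $P$. On the range of $Q$ these operators are
$\lambda I$ and $\mu I$. So one evaluation of \eqref{eq:index} or of $\ell_t$
costs $O(m^2)$.

The basis grows when a point with $\rho_t>0$ is kept, which happens at most $m$
times. Each $\psi_i$ then gains the coordinate
$(k(s_i,s_t)-\psi_i^\top\psi_t)/\sqrt{\rho_t}$. These coordinates, the new entry
of the sum, and the new row and column of each matrix cost $O(Tm)$ together.
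Block inversion extends the inverses in $O(m^2)$. Finally, every round adds the
current point by rank-one updates, in $O(m^2)$ by the Sherman--Morrison formula.
The total time is $T\cdot O(Cm^2)+m\cdot O(Tm)=O(CTm^2)$. \qed

\subsection{Proof of Theorem~\ref{thm}}

Work on the intersection of the four events in Lemma~\ref{lem:std}(c) and
Proposition~\ref{prop:dict}, which has probability at least $1-4\delta$. Let
$\sigma_t=\|\varphi_t\|_{\tilde V_{t-1}^{-1}}$.

\medskip\noindent
\emph{Step 1: Optimism.}
Let $t\ge2$. By \eqref{eq:conf},
$\|\tilde\theta_{t-1}-\theta^*\|_{\tilde V_{t-1}}\le\tilde\beta_t$, and
$\tilde\beta_t\le\beta$ by Proposition~\ref{prop:dict}(a). So the index of every
action is at least its mean reward, and the index of $a_t$ exceeds its mean reward
by at most $2\beta\sigma_t$. As $a_t$ has the largest index,
$\Delta_t\le2\beta\sigma_t$. Also $\Delta_t\le2\le2\beta$. By the Cauchy--Schwarz
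inequality,
\[
  \sum_{t=1}^T\Delta_t\le2+2\beta\Big(T\sum_{t=1}^T\min\{1,\sigma_t^2\}\Big)^{1/2}.
\]

\noindent
\emph{Step 2: Kept points.}
Let $J=\{t:z_t=1\}$. The projection $P_{t-1}$ fixes every feature kept before
round $t$, so $\tilde V_{t-1}\succeq V^J_{t-1}$. By Lemma~\ref{lem:std}(b),
\[
  \sum_{t\in J}\min\{1,\sigma_t^2\}\le2D_T(\lambda).
\]

\noindent
\emph{Step 3: Discarded points.}
By \eqref{eq:width}, Lemma~\ref{lem:std}(b) applied to all rounds, and
Proposition~\ref{prop:dict}(b),
\[
  \sum_{t\notin J}\min\{1,\sigma_t^2\}
  \le\sum_{t=1}^T\min\big\{1,\|\varphi_t\|^2_{V_{t-1}^{-1}}\big\}
   +\sum_{t\notin J}\frac{\rho_t}{\lambda}
  \le2D_T(\lambda)+\frac{\mu m}{\lambda}.
\]
The three steps prove \eqref{eq:main}.

The complementary event contributes at most $2T\cdot4\delta\le8$ to $R_T$. Since
$D_T(\lambda)\lesssim\deff$, the first bound on $R_T$ follows. For $\mu=\lambda$,
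Proposition~\ref{prop:dict}(c) gives $m\lesssim\deff$; substituting this in
\eqref{eq:main} before taking expectations gives the second bound. The
complexity is Proposition~\ref{prop:cost}. \qed

\section{Details on the Comparison with the Original Proof}
\label{app:comp}

Steps 2 and 3 also avoid two steps in Appendix~C.2 of the arXiv version of
\citet{zenati} that do not hold as written.

The first is the operator inequality
$\sum_{i\le t}P_t\varphi_i\otimes P_t\varphi_i\succeq
\sum_{i\le t}P_i\varphi_i\otimes P_i\varphi_i$.
Suppose that $\varphi_1=(1,0)$ is kept, $\varphi_2=(1,1)$ is discarded and
$\varphi_3=(0,1)$ is kept, which has positive probability when $\mu>2c$. At $t=3$
the difference of the two sides is
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, whose determinant is
negative.

The second is the derivation of $\sum_t\|Q_t\varphi_t\|^2\le\mu m$, which bounds
the trace of $Q_tF_tQ_t$ at the end of each epoch by its operator norm $\mu_t$.
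The conclusion is nevertheless true with high probability. Since
$\|Q_t\varphi_t\|^2=(1-z_t)\rho_t$, it is Proposition~\ref{prop:dict}(b).

\end{document}
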